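# A Short Proof of Asymptotic Normality for the Moment Form of the Golan–Gzyl Entropic Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof that the entropic estimator of Golan and Gzyl, computed from the sample moments of a linear model, is consistent and asymptotically normal. An elementary bound on the Lagrange multiplier places the estimator within $O_P(1/N)$ of least squares, and the limit law follows. We assume a regular design, centered i.i.d. noise with an exponential moment, a signal prior whose Laplace transform has an open domain, and a parameter interior to the constraint set. No Hessian bound, inverse map or asymptotic expansion is used. Under normal noise the result also covers the estimator computed from the individual observations. An example with uniform noise shows that the stated limit law can fail for that version.

**Keywords:** maximum entropy in the mean; generalized entropy estimator; least squares; asymptotic normality; inverse problems

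## 1. Introduction

Estimation problems often come with constraints on the unknown parameters and with some prior knowledge about them. Building on the principle of Jaynes [2], Golan and Gzyl [1] incorporate both by representing signal and noise as the means of a distribution of maximal entropy. Their Theorem 2.1 characterizes that distribution. Their Proposition 4.2, which they single out as the main result, states that the estimator is consistent and has the limit law of least squares. The argument for it introduces a limiting dual problem, inverts the gradient maps of the finite and limiting problems, compares the inverses, and applies two Taylor expansions.

This paper has three aims. The first is to replace that argument by a few lines. The second is to remove the hypotheses that served only the inversions and expansions. The third is to identify the estimator to which the result applies. The entropy can be maximized under $N$ data constraints or under $K$ moment constraints. The proof in [1] works with the moments and treats the two estimators as equal. They are equal for normal noise, but for uniform noise the asserted limit law is false for the data version. We therefore prove the proposition for the moment version with general noise, and for both versions with normal noise, under the assumptions listed in the abstract.

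The proof has two steps. We first choose coordinates in which the datum of the moment problem is the least squares estimator. The noise term of the dual objective is nonnegative, so it can be discarded, and the inequality $e^t\ge\max(t,0)$ then bounds the multiplier. In the second step we insert this bound into the moment constraint, which gives the distance to least squares directly.

The closest earlier work, besides [1], concerns finitely supported priors. Large sample results under moment constraints appear in Golan, Judge and Miller [3], and under data constraints in Mittelhammer, Cardell and Marsh [4]. A general route to limit laws for penalized estimators is to pass to the limit in a rescaled convex objective (Hjort and Pollard [5]; Knight and Fu [6]). Here that would require a quadratic approximation of the objective and a theorem on convergence of minimizers, and we need neither. For the convex analysis of the method see Vaisbourd *et al.* [7]. King-Roskamp *et al.* [8] use a priori dual bounds to study a different limit, in which the prior itself is estimated.

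The idea that an interior mean keeps the multiplier bounded is not ours. It underlies existence theory for exponential families (Barndorff-Nielsen [9]) and the analysis of empirical likelihood (Owen [10]). Singh and Vishnoi [11] and Leake and Vishnoi [12] give quantitative forms of it. Our contribution is to show that one such bound accounts for the whole limit theorem.

Section 2 states and solves the entropy problem, and Section 3 works out two examples. Section 4 contains the main results, whose proofs are in the Appendix. Section 5 compares our hypotheses and method with those of [1], and Section 6 concludes.

## 2. Problem Statement and Solution

### 2.1. Notation and Problem Statement

The observations follow the model

$$y=X\beta+\varepsilon, \tag{1}$$

where $X$ is an $N\times K$ matrix of rank $K$ with rows $x_i'$. The errors are i.i.d. with law $q$, mean zero and variance $\sigma^2\in(0,\infty)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $t_+=\max(t,0)$. Put

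$$H=X(X'X)^{-1},\qquad \hat\beta=H'y,\qquad \gamma=\|(X'X)^{-1}\|=\|H\|^2 .$$

Thus $\hat\beta$ is the least squares estimator.

The signal prior is a probability $Q_s$ on $\mathbb R^K$, and $C_s$ is the closed convex hull of its support. The noise prior is $Q_n=q^{\otimes N}$. The reference law of $\xi=(z,v)$ is $Q=Q_s\otimes Q_n$. The Laplace transforms, with values in $(0,\infty]$, are

$$\omega_s(\tau)=\int e^{-\langle\tau,z\rangle}dQ_s(z),\qquad \omega_q(t)=\int e^{-tv}dq(v),\qquad \omega_n(\lambda)=\prod_{i=1}^N\omega_q(\lambda_i).$$

**Assumption 2.1.** The set on which $\omega_s$ is finite is open, and $\omega_q$ is finite near $0$.

**Comment.** Normal, Laplace, gamma and bounded priors all qualify. In the interior of the set where it is finite, a Laplace transform is smooth and may be differentiated under the integral sign. In particular, $Q_s$ has a finite mean. Also, $m(t)=-(\ln\omega_q)'(t)$ is the mean of the tilted law $e^{-tv}dq(v)/\omega_q(t)$. Since $m$ is smooth near $0$ and $m(0)=0$, we can fix $c<\infty$ and $\delta\in(0,\infty]$, depending only on $q$, such that

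$$\omega_q(t)<\infty\quad\text{and}\quad |m(t)|\le c|t|\qquad\text{for } |t|<\delta. \tag{2}$$

Given a matrix $B$ and a vector $w$, the problem is to maximize the entropy $S_Q(P)=-E_P[\ln(dP/dQ)]$ over the probabilities $P\ll Q$ that satisfy

$$E_P[B\xi]=w. \tag{3}$$

The *data problem* takes $B=[X\ \ I]$ and $w=y$. The *moment problem*, Equation (15) of [1], multiplies these constraints by $X'/N$. A further multiplication by the invertible matrix $N(X'X)^{-1}$ changes nothing, so the moment problem is (3) with

$$B=[I\ \ H'],\qquad w=\hat\beta. \tag{4}$$

### 2.2. The Solution

Define

$$\Omega(\lambda)=\int e^{-\langle\lambda,B\xi\rangle}dQ(\xi),\qquad \Sigma(\lambda)=\ln\Omega(\lambda)+\langle\lambda,w\rangle .$$

By an *interior minimizer* we mean a global minimizer of the convex function $\Sigma$ near which $\Sigma$ is finite. The next statement is Theorem 2.1 of [1]. It does not need Assumption 2.1, and its proof is classical (see Csiszár [13]).

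**Theorem 2.1.** *If $\lambda^*$ is an interior minimizer, then the law $P^*$ with density $\rho^*=e^{-\langle\lambda^*,B\xi\rangle}/\Omega(\lambda^*)$ with respect to $Q$ is the unique maximizer of $S_Q$ subject to (3). Moreover, $S_Q(P^*)=\Sigma(\lambda^*)$.*

**Proof.** The equation $\nabla\Sigma(\lambda^*)=0$ says that $P^*$ satisfies (3). Every $P\ll Q$ satisfying (3) has $E_P[\ln\rho^*]=-\Sigma(\lambda^*)$, and so

$$S_Q(P)=\Sigma(\lambda^*)-E_P[\ln(dP/dP^*)].$$

By Jensen's inequality the last expectation is nonnegative, and it vanishes only for $P=P^*$. ∎

**Comment.** Interiority is implicit in [1], where the gradient at $\lambda^*$ is set to zero, and it cannot be omitted. For example, take the data problem with $N=K=1$, $Q_s$ the point mass at $0$, and $dq\propto e^{-|v|}(1+v^4)^{-1}dv$. Then $\Sigma$ attains its minimum on its domain $[-1,1]$. The tilted means are bounded, so (3) fails for large $y$.

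For the moment problem we write $\tau$ for the multiplier and $F$ for $\Sigma$:

$$F(\tau)=\ln\omega_s(\tau)+\ln\omega_n(H\tau)+\langle\tau,\hat\beta\rangle. \tag{5}$$

This is the function $\tilde\Sigma_N(\mu)$ of [1] in the variable $\tau=X'X\mu/N$. At an interior minimizer $\tau^*$, the law $P^*$ is a product of tilted laws. Hence the estimates $\beta^*=E_{P^*}[z]$ and $\varepsilon^*=E_{P^*}[v]$ satisfy

$$\hat\beta-\beta^*=H'\varepsilon^*,\qquad \varepsilon_i^*=m\big((H\tau^*)_i\big). \tag{6}$$

We call $\beta^*$ the *moment estimator*. The *data estimator* is $E_{P^*}[z]$ for the data problem. When there is no interior minimizer, we set the estimator equal to the mean of $Q_s$. This convention does not affect the limit results.

Both estimators take values in $C_s$. They are Borel functions of $y$, because on the set where an interior minimizer exists their graphs are $\sigma$-compact, being continuous images of the zero set of $\nabla\Sigma$.

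## 3. Closed Form Examples

The two examples in this section show how the data and moment estimators are related. They are not needed for the limit law of the moment estimator.

### 3.1. Normal Noise

**Lemma 3.1.** *Suppose that Assumption 2.1 holds, $q$ is normal, and $F$ has an interior minimizer $\tau^*$. Then the data problem also has an interior minimizer, and the two estimators coincide.*

**Proof.** Here $m(t)=-\sigma^2t$, so (6) gives $X(\hat\beta-\beta^*)=-\sigma^2XH'H\tau^*=-\sigma^2H\tau^*$. The data problem has

$$\Sigma(\lambda)=\ln\omega_s(X'\lambda)+\tfrac12\sigma^2|\lambda|^2+\langle\lambda,y\rangle .$$

Take $\lambda=H\tau^*-\sigma^{-2}(y-X\hat\beta)$. Then $X'\lambda=\tau^*$, so $\Sigma$ is finite near $\lambda$ and the tilted signal has mean $\beta^*$. Finally,

$$\nabla\Sigma(\lambda)=-X\beta^*+\sigma^2\lambda+y=X(\hat\beta-\beta^*)+\sigma^2H\tau^*=0. \qquad ∎$$

If also $Q_s=\mathcal N(z^0,D)$ with $D$ positive definite, then $\beta^*=z^0-D\tau^*$. Solving (6) gives the ridge formula

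$$\hat\beta-\beta^*=\sigma^2(X'X)^{-1}\big(D+\sigma^2(X'X)^{-1}\big)^{-1}(\hat\beta-z^0). \tag{7}$$

### 3.2. Uniform Noise

Let $K=1$, $x_i=1$ and $Q_s=\mathcal N(0,1)$, and let $q$ be uniform on $[-1,1]$. The data problem has

$$\Sigma(\lambda)=\frac12\Big(\sum_i\lambda_i\Big)^2+\beta\sum_i\lambda_i+\sum_i\Big(\ln\frac{\sinh\lambda_i}{\lambda_i}+\lambda_i\varepsilon_i\Big).$$

This function is finite everywhere. Almost surely all $|\varepsilon_i|<1$, and then it tends to infinity with $|\lambda|$, so an interior minimizer exists.

Let $b$ be the data estimator. Each fitted residual $y_i-b$ lies in $[-1,1]$, which gives

$$\max_i\varepsilon_i-1\le b-\beta\le\min_i\varepsilon_i+1 .$$

Thus $\Pr(|b-\beta|>t)\le2(1-t/2)^N$ for $0<t<2$, and $\sqrt N(b-\beta)\to0$ in probability. By Proposition 4.2 below, the moment estimator has the limit law $\mathcal N(0,1/3)$ instead. The identification of the two estimators in [1, Lemma 4.3 and Corollary 4.2] therefore fails for general noise.

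## 4. Main Results

### 4.1. Notations and First Order Approximation

We measure how far inside $C_s$ a point $b$ lies by

$$d(b)=\min_{|u|=1}\int\langle u,b-z\rangle_+\,dQ_s(z).$$

**Lemma 4.1.** *Under Assumption 2.1, the function $d$ is continuous on $\mathbb R^K$ and positive on the interior of $C_s$.*

The next result is deterministic. It holds for any data vector $y$ that meets its condition, however that vector was generated.

**Proposition 4.1.** (Distance to least squares). *Let Assumption 2.1 hold, with $c,\delta$ as in (2). If $d(\hat\beta)>\sqrt\gamma/\delta$, then $F$ has an interior minimizer and*

$$|\beta^*-\hat\beta|\le\frac{c\,\gamma}{d(\hat\beta)}. \tag{8}$$

Both proofs are given in the Appendix.

**Comment.** The derivative $m'$ is minus the variance of the tilted law. We may therefore take $c=\sigma^2$ for normal noise and $c=a^2$ for noise supported in $[-a,a]$, with $\delta=\infty$ in both cases. The condition then reads $d(\hat\beta)>0$.

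### 4.2. Consistency and Convergence in Distribution

We now let the sample grow and attach a subscript $N$ where needed. The laws $Q_s$ and $q$ stay fixed.

**Assumption 4.1.** The design is nonrandom, $W_N=X_N'X_N/N$ converges to a positive definite matrix $W$, and $\max_{i\le N}|x_i|^2=o(N)$.

**Assumption 4.2.** The true parameter $\beta$ is an interior point of $C_s$.

**Proposition 4.2.** (Convergence in distribution). *Under Assumptions 2.1, 4.1 and 4.2, the moment problem has a unique solution with probability tending to one, and $\beta_N^*-\hat\beta_N=O_P(1/N)$. Furthermore:*

*(a) $\beta_N^*\to\beta$ in probability, and hence in distribution;*

*(b) $\sqrt N(\beta_N^*-\beta)\xrightarrow{D}\mathcal N(0,\sigma^2W^{-1})$.*

*If $q$ is normal, the same conclusions hold for the data problem and its estimator.*

The proof is given in the Appendix.

**Comment.** Assumption 4.2 is necessary. If $\beta$ is a boundary point of $C_s$, then $\sqrt N(\beta_N^*-\beta)$ stays in a fixed half-space bounded by a hyperplane through the origin, which rules out (b). The order $1/N$ cannot be improved in general, since in (7) the vector $N(\hat\beta_N-\beta_N^*)$ tends in probability to $\sigma^2W^{-1}D^{-1}(\beta-z^0)$. A random design that is independent of the noise and satisfies the limits in Assumption 4.1 almost surely, with $W$ fixed, is covered by conditioning.

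## 5. Method Comparison

### 5.1. The Hypotheses

Each of our assumptions follows from those used in [1].

*The priors.* Assumption 4.2 of [1] requires $\theta=-\nabla\ln\omega_s$ to be defined and invertible on all of $\mathbb R^K$. Lemma 4.1 and Assumption 4.3 there require all exponential moments of the noise. Our Assumption 2.1 asks for less.

*The design.* Assumption 4.1 of [1] requires $\|W_N-W\|=o(1/N)$, whereas we need no rate. It also requires $|X_N'v|/N=o(1/N)$ for every $v$. Read literally, that clause cannot hold, as one sees by taking $v$ to be a column of $X_N$. We keep only the condition $\max_{i\le N}|x_i|^2=o(N)$, which it implies. This condition is automatic when observations are appended one at a time, because

$$\frac{|x_N|^2}{N}=\operatorname{tr}W_N-\frac{N-1}{N}\operatorname{tr}W_{N-1}\to0 .$$

*The parameter.* The argument in [1] represents $\beta$ as $\theta(W\mu^*)$, the mean of a tilt of $Q_s$. This forces our Assumption 4.2. Otherwise a supporting hyperplane at $\beta$ would carry the tilted law, and hence $Q_s$. Then $\theta$ would be constant along the normal to that hyperplane, contrary to its invertibility.

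We do not assume that $\theta$ is invertible, that the Hessian of the dual objective is uniformly bounded below [1, Assumption 4.3], or that the inverse gradient maps converge uniformly at rate $o(1/N)$ [1, Lemma 4.5]. Dropping the Hessian bound matters in practice. When both priors have bounded support, the dual objective has a bounded gradient, so that bound fails. Proposition 4.2 still applies.

### 5.2. The Arguments

The proof in [1] locates the multiplier asymptotically and then carries its fluctuations through $\theta$. Identity (6) makes this unnecessary. The multiplier enters the error $\hat\beta-\beta^*$ through two factors, $H$ and $H'$, each of norm $\sqrt\gamma=O(N^{-1/2})$. It is therefore enough to know that the multiplier is bounded. In particular, the intermediate statements on bias and mean square error in [1, Lemmas 4.5 and 4.6] are neither used nor reproved here.

Lemma 4.4 of [1] takes the post-data noise covariance to be $\sigma^2I$. If this is required for every multiplier, then $(\ln\omega_q)''=\sigma^2$ and $q$ is normal. Under that reading, Proposition 4.2 covers both estimators. Without it, Proposition 4.2 covers the moment estimator, which is the one analyzed in the Appendix of [1]. We claim no general limit theorem for the data estimator under non-normal noise. Section 3.2 shows that (b) can fail for it.

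## 6. Conclusions

Under Assumptions 2.1, 4.1 and 4.2, the moment form of the entropic estimator is consistent and asymptotically normal because it lies within $O_P(1/N)$ of least squares. The explicit inequality (8) contains all that is specific to the entropy method. The only probabilistic input is the central limit theorem for least squares.

## Appendix: Proofs

**Proof of Lemma 4.1.** Since $Q_s$ has a finite mean, the integral defining $d$ is continuous in $u$, so the minimum is attained. For each unit vector $u$ the integral is $1$-Lipschitz in $b$, and hence so is $d$. If $d(b)=0$, then some unit vector $u$ satisfies $\langle u,z\rangle\ge\langle u,b\rangle$ for $Q_s$-almost every $z$. The same inequality then holds on $C_s$, so $b$ is not an interior point. ∎

**Proof of Proposition 4.1.** Write $d=d(\hat\beta)$. The noise is centered, so $\omega_n\ge1$ by Jensen's inequality. Together with (5) and $e^t\ge t_+$, this gives

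$$e^{F(\tau)}\ \ge\ \int e^{\langle\tau,\hat\beta-z\rangle}dQ_s(z)\ \ge\ \int\langle\tau,\hat\beta-z\rangle_+\,dQ_s(z)\ \ge\ d\,|\tau| .$$

Thus the set $\{F\le0\}$, which contains $0$, lies in the ball of radius $1/d$. By Fatou's lemma $F$ is lower semicontinuous, so it attains its minimum at some $\tau^*$ with $|\tau^*|\le1/d$.

Now $|H\tau^*|\le\sqrt\gamma/d<\delta$, so $\omega_n$ is finite near $H\tau^*$. Also, $\omega_s$ is finite at $\tau^*$, and therefore near it. Hence $\tau^*$ is an interior minimizer. By (6) and (2),

$$|\hat\beta-\beta^*|\ \le\ \sqrt\gamma\,|\varepsilon^*|\ \le\ c\sqrt\gamma\,|H\tau^*|\ \le\ c\gamma/d. \qquad ∎$$

**Proof of Proposition 4.2.** We first recall the classical limit law of least squares (Eicker [14]). For $u\ne0$, put $a_i=\langle u,x_i\rangle/\sqrt N$. Assumption 4.1 gives $\sum_ia_i^2\to u'Wu$ and $\alpha_N=\max_i|a_i|\to0$. For $t>0$,

$$\sum_iE\big[a_i^2\varepsilon_i^2;\,|a_i\varepsilon_i|>t\big]\le\Big(\sum_ia_i^2\Big)E\big[\varepsilon_1^2;\,|\varepsilon_1|>t/\alpha_N\big]\to0 .$$

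Lindeberg's theorem and the Cramér–Wold device then yield

$$\sqrt N(\hat\beta_N-\beta)=W_N^{-1}X_N'\varepsilon/\sqrt N\ \xrightarrow{D}\ \mathcal N(0,\sigma^2W^{-1}). \tag{9}$$

In particular, $\hat\beta_N\to\beta$ in probability. By Lemma 4.1, $d(\beta)>0$, and the event $\{d(\hat\beta_N)>d(\beta)/2\}$ has probability tending to one. Since $\gamma_N=\|W_N^{-1}\|/N=O(1/N)$, Proposition 4.1 applies on this event for all large $N$. There the solution exists, is unique by Theorem 2.1, and satisfies

$$|\beta_N^*-\hat\beta_N|\le 2c\gamma_N/d(\beta)=O(1/N).$$

With (9) and Slutsky's theorem this proves (b), which implies (a). If $q$ is normal, Lemma 3.1 shows that the data estimator equals $\beta_N^*$ on the same event. ∎
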